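# Strictly convex regularizations: convergence of proximal points from one inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Humes and Silva studied the proximal point method for a proper, lower semicontinuous convex function on $\mathbb R^n$ that is bounded from below. Their regularization is strictly convex and lower semicontinuous, has zero gradient at the origin, and carries bounded positive weights. Their main theorem says that the limit of any convergent subsequence of iterates is a minimizer, and that the successors of these iterates have the same limit. We obtain both conclusions, and convergence of the function values in this case, from one inequality evaluated at two values of a parameter. The proof uses no subgradients, no auxiliary iterates and no continuity of the regularization away from the origin. The same device proves their theorem on inexact steps without any of its three alternative side conditions. It also proves their primal convergence theorem for augmented Lagrangians, under Slater's condition, without a duality theorem.

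**Keywords:** Proximal point methods, nonquadratic regularization, augmented Lagrangians, convex programming.

## 1. INTRODUCTION

The proximal point method of Martinet [7] and Rockafellar [13] minimizes a convex function $f$ by solving a sequence of quadratically regularized problems. Humes and Silva [3] allowed a general strictly convex regularization $\phi$, flat at the origin:

$$x^{i+1}=\operatorname*{argmin}_{x\in\mathbb R^n}\{f(x)+\alpha_i\phi(x-x^i)\}.$$

The distance to a solution then need not decrease, so the classical analysis does not apply. The main theorem of [3] (Theorem 1 there and here) shows that accumulation points are nevertheless minimizers. Its proof uses a four-part lemma on $\partial\phi$, an auxiliary sequence of proximal points, and the calculus and continuity properties of subdifferentials.

Two later techniques are close to ours. The shortest route we know adapts Theorem 1 of Razaviyayn, Hong and Luo [10]: one passes to the limit in the subproblem by continuity, and then takes a directional derivative. The other technique tests the subproblem on the segment from $x^i$ to a minimizer. It gives rates for power regularizations on bounded level sets; see Nesterov [8], Mairal [6, Prop. 2.2] and Oikonomidis *et al.* [9, Th. 3.3]. Laude and Patrinos [5] treat monotone operators by a different argument, with $\phi$ finite, smooth and supercoercive.

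We borrow the segment test and change it in two ways. The segment starts at the *accumulation point*, and the length travelled along it is tied to the distance from that point to the iterate. A single inequality then contains the whole theorem.

Section 2 gives this proof. Section 3 treats inexact steps and Section 4 treats augmented Lagrangians. Section 5 compares the argument with the earlier ones. No result of [3] is used in our proofs.

## 2. THE PROXIMAL POINT METHOD WITH A STRICTLY CONVEX REGULARIZATION

We work under the hypotheses of [3].

ASSUMPTION 1: The function $f:\mathbb R^n\to(-\infty,\infty]$ is proper, convex, lower semicontinuous (lsc) and bounded from below.

**The $\phi$-PPM.** *Given weights $0<\alpha_i\le\widetilde\alpha$ and a point $x^1\in\operatorname{dom}f$, let $x^{i+1}$ minimize $f(x)+\alpha_i\phi(x-x^i)$ over $x\in\mathbb R^n$.*

A run that stops because $x^{i+1}=x^i$ is regarded as continuing with a constant sequence.

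ASSUMPTION 2: The function $\phi:\mathbb R^n\to(-\infty,\infty]$ is lsc and strictly convex. It is differentiable at $0$, with $\phi(0)=0$ and $\nabla\phi(0)=0$.

We need two consequences of this assumption. The first merely restates that $\phi(w)=o(\|w\|)$:

$$0<t_i\to0,\quad \|w^i\|=O(t_i)\quad\Longrightarrow\quad \phi(w^i)/t_i\to0. \tag{1}$$

The second is

$$\phi\ge0,\qquad\text{and}\qquad \phi(w^i)\to0\ \Longrightarrow\ w^i\to0. \tag{2}$$

Indeed, $0$ minimizes the convex function $\phi$, and by strict convexity it is the only minimizer. Being lsc, $\phi$ has a positive lower bound $m$ on any sphere $\|w\|=\epsilon>0$. By convexity, $\phi(w)\ge m\|w\|/\epsilon$ whenever $\|w\|\ge\epsilon$. This proves (2), and also shows that the subproblems have solutions.

THEOREM 1: *Under Assumptions 1 and 2, let $\{x^i\}$ be generated by the $\phi$-PPM, and suppose that $x^i\to_{\mathcal K}\bar x$ along an infinite index set $\mathcal K$. Then $\bar x$ minimizes $f$, $x^{i+1}\to_{\mathcal K}\bar x$, and $f(x^i)\to\min f$.*

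*Proof:* Comparing $x^{i+1}$ with $x^i$ in the subproblem shows that $f(x^i)$ is nonincreasing. As $f$ is lsc, $f(\bar x)\le f(x^{i+1})$ for every $i$.

Let $y\in\operatorname{dom}f$ and $t\in[0,1]$. By convexity, the value of $f$ at $\bar x+t(y-\bar x)$ is at most $(1-t)f(x^{i+1})+tf(y)$. Comparing $x^{i+1}$ with this point gives

$$t\,\big[f(x^{i+1})-f(y)\big]+\alpha_i\phi(x^{i+1}-x^i)\ \le\ \alpha_i\phi\big(\bar x-x^i+t(y-\bar x)\big). \tag{3}$$

*Take $t=0$.* Then $\phi(x^{i+1}-x^i)\le\phi(\bar x-x^i)\to_{\mathcal K}0$, so $x^{i+1}\to_{\mathcal K}\bar x$ by (2).

*Take $t=t_i\doteq\|\bar x-x^i\|+1/i$*, for large $i\in\mathcal K$. The last argument of $\phi$ in (3) is $O(t_i)$, so dividing by $t_i$ and using (1) gives

$$f(\bar x)\le\lim_{i\to\infty} f(x^i)\le f(y).$$

Since $y\in\operatorname{dom} f$ is arbitrary, $f(\bar x)=\lim f(x^i)=\min f$. □

This is Theorem 1 of [3] together with its Corollary 1.

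## 3. INEXACT STEPS

Rockafellar [13] allowed summable errors in the subproblems. Solodov and Svaiter [14] allowed a fixed relative error, followed by a projection. For minimization, Humes and Silva [3] introduced a relative criterion that needs no projection; see also [4].

Fix $\sigma\in[0,1)$ and write $d^i\doteq x^{i+1}-x^i$. The criterion accepts $x^{i+1}$ if there are $\gamma_f^i\in\partial f(x^{i+1})$ and $\gamma_\phi^i\in\partial\phi(d^i)$ with

$$\|\gamma_f^i+\alpha_i\gamma_\phi^i\|\le\sigma\,\frac{\alpha_i\langle\gamma_\phi^i,d^i\rangle}{\|d^i\|}. \tag{AC}$$

We read the right side as $0$ if $d^i=0$. Theorem 2 of [3] proves $\gamma_f^i\to0$, by a case analysis, under any one of three further conditions:

(i) the weights are bounded away from zero;

(ii) the steps stay in a compact subset of $\operatorname{int}\operatorname{dom}\phi$;

(iii) the angle between $w$ and the subgradients of $\phi$ at $w$ is uniformly acute.

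The last condition already fails for $\phi(w)=w_1^2+w_2^4$, along $w=(s^2,s)$ as $s\downarrow0$. None of the three is needed.

THEOREM 2: *Under Assumptions 1 and 2, let $0<\alpha_i\le\widetilde\alpha$ and $\sigma\in[0,1)$, and let $\{x^i\}$ satisfy* (AC) *for every $i$. Then $\gamma_f^i\to0$, and every accumulation point of $\{x^i\}$ minimizes $f$.*

*Proof:* Put $u^i\doteq\alpha_i\gamma_\phi^i$ and $\varepsilon_i\doteq\langle u^i,d^i\rangle$. The subgradient inequality for $\phi$ at $d^i$, with $\phi\ge0$, gives

$$\langle u^i,w\rangle\le\varepsilon_i+\widetilde\alpha\,\phi(w)\qquad\text{for all }w. \tag{4}$$

In particular $\varepsilon_i\ge0$. As in [3], criterion (AC) forces descent:

$$f(x^i)-f(x^{i+1})\ge-\langle\gamma_f^i,d^i\rangle=\varepsilon_i-\langle\gamma_f^i+u^i,d^i\rangle\ge(1-\sigma)\varepsilon_i .$$

The values $f(x^i)$, $i\ge2$, are finite and bounded from below, so $\varepsilon_i\to0$.

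In (4), take a vector $w=w^i$ of length $t_i\doteq\sqrt{\varepsilon_i}+1/i$ with $\langle u^i,w^i\rangle=t_i\|u^i\|$. By (1),

$$\|u^i\|\le\sqrt{\varepsilon_i}+\widetilde\alpha\,\phi(w^i)/t_i\to0.$$

By (AC) and the Cauchy–Schwarz inequality, $\|\gamma_f^i\|\le(1+\sigma)\|u^i\|\to0$.

Finally, suppose that $x^{i+1}\to_{\mathcal K}\bar x$. Taking lower limits in $f(y)\ge f(x^{i+1})+\langle\gamma_f^i,y-x^{i+1}\rangle$ gives $f(y)\ge f(\bar x)$ for every $y$. □

Inequality (4) says that $u^i$ is an $\varepsilon_i$-subgradient of $\widetilde\alpha\phi$ at the origin. Transporting a subgradient in this way is classical, and so is the fact that such vectors approach the gradient as $\varepsilon_i\to0$; see [2, Ch. XI] for this theory. Applying them here is what removes the case analysis.

## 4. AUGMENTED LAGRANGIANS

Consider the problem

$$\min f(x)\quad\text{subject to}\quad g(x)\le0,\quad x\in X^0. \tag{P}$$

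In this section $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex, $X^0$ is a convex set, and the optimal value $v$ is finite. For $\lambda\ge0$ define

$$L(x,\lambda)\doteq f(x)+\langle\lambda,g(x)\rangle,\qquad F(\lambda)\doteq\inf_{x\in X^0}L(x,\lambda).$$

Evaluating $L$ at feasible points shows that $F(\lambda)\le v$. Let $\phi$ satisfy Assumption 2 on $\mathbb R^m$, and let $0<\alpha_i\le\widetilde\alpha$.

**The multiplier method of [3].** *Start from $\lambda^1\ge0$. At step $i$, define*

$$P_i(y)\doteq\sup_{\mu\ge0}\{\langle\mu,y\rangle-\alpha_i\phi(\mu-\lambda^i)\},$$

*choose a minimizer $x^i$ of $f(x)+P_i(g(x))$ over $X^0$, and set $\lambda^{i+1}\doteq\nabla P_i(g(x^i))$.*

When we say that the method generates a sequence, we assume that these minimizers and gradients exist.

### 4.1. The dual sequence

We quote one standard fact [11, Ths. 23.5 and 25.1]. If $h$ is proper, convex and lsc, and its conjugate $h^*$ is differentiable at $y$, then $\nabla h^*(y)$ maximizes $\langle\cdot,y\rangle-h$. The next lemma is the usual saddle point description of a multiplier step (*cf.* [1, 12]).

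LEMMA 1: *If the method generates $\{(x^i,\lambda^i)\}$, then $\lambda^{i+1}\ge0$, $F(\lambda^{i+1})=L(x^i,\lambda^{i+1})$, and*

$$L(x^i,\mu)-\alpha_i\phi(\mu-\lambda^i)\le F(\lambda^{i+1})-\alpha_i\phi(\lambda^{i+1}-\lambda^i)\qquad\text{for all }\mu\ge0. \tag{5}$$

*Proof:* Assume inductively that $\lambda^i\ge0$. Let $h$ equal $\alpha_i\phi(\cdot-\lambda^i)$ on $\mathbb R^m_+$ and $+\infty$ elsewhere, so that $P_i=h^*$. By the quoted fact, $\lambda^{i+1}$ maximizes $L(x^i,\mu)-\alpha_i\phi(\mu-\lambda^i)$ over $\mu\ge0$. It remains to show that $x^i$ minimizes $L(\cdot,\lambda^{i+1})$ over $X^0$.

For $x\in X^0$ and $s\in(0,1]$, compare $x^i$ with $x^i+s(x-x^i)$. Since $f$ and the $g_j$ are convex and $P_i$ is nondecreasing,

$$0\le s\,[f(x)-f(x^i)]+P_i\big(g(x^i)+s[g(x)-g(x^i)]\big)-P_i(g(x^i)).$$

Dividing by $s$ and letting $s\downarrow0$ gives $0\le L(x,\lambda^{i+1})-L(x^i,\lambda^{i+1})$. □

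THEOREM 3: *If the method generates $\{(x^i,\lambda^i)\}$, then $\lambda^{i+1}$ is the $\phi$-PPM step from $\lambda^i$ for $-F$ on $\mathbb R^m_+$. Every accumulation point of $\{\lambda^i\}$ maximizes $F$ over $\mathbb R^m_+$.*

*Proof:* The first claim follows from (5) and $F(\mu)\le L(x^i,\mu)$. The function $-F$, extended by $+\infty$ outside $\mathbb R^m_+$, is convex, lsc, at least $-v$, and finite at $\lambda^2$. So Theorem 1 applies from $i=2$ on. □

### 4.2. The primal sequence

THEOREM 4: *Suppose that the method generates $\{(x^i,\lambda^i)\}$ and that Slater's condition holds: there are $\hat x\in X^0$ and $c>0$ with $g_j(\hat x)\le-c$ for all $j$. Then*

$$\limsup_{i\to\infty}g_j(x^i)\le0\ \ (1\le j\le m),\qquad\langle\lambda^{i+1},g(x^i)\rangle\to0,\qquad f(x^i)\to v.$$

*Every accumulation point of $\{x^i\}$ that lies in $X^0$ solves* (P). *In particular, all of them do if $X^0$ is closed.*

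*Proof:* By Theorem 3, the values $F(\lambda^i)$, $i\ge2$, are nondecreasing. They have a limit $F_\infty\le v$, so $\delta_i\doteq F(\lambda^{i+1})-F(\lambda^i)\to0$. The multipliers are bounded, because

$$c\sum_j\lambda^i_j\le f(\hat x)-F(\lambda^i)\le f(\hat x)-F(\lambda^2).$$

Let $\{\mu^i\}$ be any bounded sequence in $\mathbb R^m_+$, and let $t\in(0,1]$. Put $\mu=\lambda^i+t(\mu^i-\lambda^i)$ in (5). Since $L(x^i,\cdot)$ is affine and $L(x^i,\lambda^i)\ge F(\lambda^i)$,

$$t\,[L(x^i,\mu^i)-F(\lambda^i)]\le\delta_i+\widetilde\alpha\,\phi\big(t(\mu^i-\lambda^i)\big).$$

Taking $t=\sqrt{\delta_i}+1/i$ for large $i$ and using (1), we get $\limsup L(x^i,\mu^i)\le F_\infty$. Since $L(x^i,\lambda^{i+1})\to F_\infty$, this means that

$$\limsup_{i\to\infty}\ \langle\mu^i-\lambda^{i+1},g(x^i)\rangle\le0.$$

The choice $\mu^i=\lambda^{i+1}+e_j$, with $e_j$ the $j$-th unit vector, proves the first limit. The choices $\mu^i=2\lambda^{i+1}$ and $\mu^i=0$ prove the second. Hence

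$$f(x^i)=F(\lambda^{i+1})-\langle\lambda^{i+1},g(x^i)\rangle\to F_\infty.$$

Let $\eta_i\doteq\max\{0,g_1(x^i),\dots,g_m(x^i)\}$ and $s_i\doteq\eta_i/(\eta_i+c)$, so that $s_i\to0$. The point $(1-s_i)x^i+s_i\hat x$ is feasible. Therefore $v\le(1-s_i)f(x^i)+s_if(\hat x)\to F_\infty$, and $F_\infty=v$.

The last assertion follows because finite convex functions on $\mathbb R^n$ are continuous. □

Theorems 3 and 4 correspond to Theorems 5 and 7 of [3]. The proviso that the accumulation point lie in $X^0$ is not stated there, but it is necessary. Take $X^0=\mathbb R\times(0,\infty)$, $f(x)=(x_1-1)^2/2$, $g(x)=x_1$, $\phi(\lambda)=\lambda^2/2$, $\alpha_i=1$ and $\lambda^1=0$. The method can generate $x^i=(2^{-i},1/i)$, whose limit is outside $X^0$.

## 5. FINAL REMARKS

### 5.1. What has been simplified

The proof in [3], and the adaptation of [10], establish optimality first and then use it in a separate argument for the successors. The inequality in that last step of [3] is our case $t=0$. We observe that it needs only $f(\bar x)\le f(x^{i+1})$, and that it belongs to a family which also gives optimality.

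In more detail, the route through [10] has four steps:

1. Show that $\phi$ is continuous on a neighborhood of the origin.
2. Pass to the limit in $i$, obtaining $f(\bar x)\le f(z)+\widetilde\alpha\phi(z-\bar x)$ for $z$ near $\bar x$.
3. Take a second limit, as $z\to\bar x$ along a ray.
4. Make a new comparison to treat the successors.

In our proof the first step disappears, the two limits become one, and the fourth step is a special case of (3). Unlike the segment arguments of [6, 8, 9], it has no recursion to solve and needs no bounded level set. We have not found this form of the argument in the literature.

### 5.2. What the proof uses

For optimality and convergence of the values in Theorem 1, we used only that $\phi\ge0$, $\phi(0)=0$ and $\phi(w)=o(\|w\|)$. The lower bound on $f$ was not used. These two conclusions therefore hold for a proper, convex, lsc function on any normed space, provided the iterates exist, the weights are bounded, and a subsequence converges in norm. The regularization may even be nonconvex, and discontinuous away from the origin. Strict convexity and finite dimension enter the convergence argument only through the implication in (2), which gives $x^{i+1}\to_{\mathcal K}\bar x$.

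Like Theorem 1 of [3], our theorem does not assert that accumulation points exist or that the whole sequence converges.
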